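\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\RB}{\mathbf{RB}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Src}{\mathrm{Src}}
\newcommand{\Tgt}{\mathrm{Tgt}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\reach}{\Diamond^{\leq B}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\textsc{Which Axioms Preclude Unawareness?\\ A Dichotomy for Partitional\\ Relativized Boolean Algebras}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

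\begin{abstract}
An impossibility theorem about unawareness says that certain axioms rule out a certain situation. This paper classifies such theorems for finitely many agents who obey the partitional laws of Heifetz, Meier and Schipper (HMS), with relativized Boolean algebras (RBAs) as the general semantics. Every formula of the propositional language of knowledge and awareness is either \emph{tame} or \emph{wild}, and it is decidable which. A set of axioms rules out a tame formula exactly when it fails in each of finitely many explicit finite structures. Whether an axiom rules out a given wild formula is undecidable over RBAs, and as hard as second-order validity over HMS structures. With one agent every formula is tame. With two or more, unawareness itself is wild: there is an axiom that is compatible with unawareness in an RBA, but that an HMS structure satisfies only if every agent is aware of everything. Finally, every extension of the partitional logic is either singled out by its HMS structures or shares them with continuum many others.

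\bigskip
\noindent\emph{Key words: Relativized Boolean Algebras; Unawareness; Impossibility Theorems; Incompleteness.}
\end{abstract}

\section{Introduction}

Much of what is known about unawareness takes the form of an impossibility theorem: some axioms, each reasonable on its own, turn out to leave no room for it. For example:

\begin{itemize}
\item Suppose knowledge obeys \textbf{S4}, and to be aware is to know or to know that one does not know. If awareness is symmetric under negation, then the agent is aware of everything \cite{MR}.
\item On a standard state-space, three axioms relating unawareness to knowledge, together with necessitation, have the same consequence \cite{DLR}.
\item On a standard state-space, an agent whose awareness passes from negations and conjunctions to their parts is aware of everything or of nothing \cite{FL}.
\end{itemize}

One can respond by weakening the axioms \cite{FL,Hol}. The more common response, due to Heifetz, Meier and Schipper \cite{HMS06} (HMS), is to blame the state-space and replace it by a lattice of spaces. Events then no longer form a Boolean algebra. They form a \emph{relativized Boolean algebra} (RBA) in the sense of Piermont \cite{Pie}, in which each event has its own domain of definition. RBAs are defined by equations, so they let us separate what follows logically from a list of axioms from what a particular kind of state-space forces upon it. Two questions can then be posed exactly. Which axioms preclude unawareness once truth is relative? And when some axioms preclude unawareness in every HMS structure, can the state-spaces still be to blame?

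This paper answers both, for finitely many agents with the partitional properties of knowledge assumed by HMS. It does so for every situation that a formula $\chi$ of the propositional language of knowledge and awareness can describe. There are only two kinds of answer.

\begin{ex}
Two firms negotiate over a patent, and $p$ says that the patent is contested. Let $\chi$ say that neither firm is aware of $p$. Consider the RBA with four elements: a truth and a falsehood of which both firms are aware, and a truth and a falsehood of which neither is. If any RBA satisfies a set of axioms and allows $\chi$ to occur, then so does this one. Every impossibility theorem for $\chi$ can therefore be found with a four-valued truth table. The same holds, with a different table, if $\chi$ says that the second firm \emph{knows} that the first is unaware of $p$. \qed
\end{ex}

\begin{ex}
Now let $\chi$ say only that some firm is unaware of $p$, or that the second firm \emph{considers it possible} that the first is. Then no algorithm recognizes the axioms that preclude $\chi$. Moreover, one of the axioms that preclude $\chi$ in all HMS structures does not preclude it in RBAs. \qed
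\end{ex}

\subsection{The Dichotomy}

A \emph{star} is a small structure in which there is at most one state where two agents are both aware of something. Call $\chi$ \emph{tame} if stars suffice to test its compatibility with any axioms, as in the first example, and \emph{wild} otherwise. Theorem \ref{thm:main} shows that every wild formula behaves as in the second example. The set of axioms that preclude it is $\Sigma^0_1$-complete over RBAs, is not recursively enumerable over finite HMS structures, and is equivalent to second-order validity over all HMS structures. Still, an algorithm tells whether a given formula is tame. With a single agent every formula is.

The pattern for this result comes from normal modal logic. Makinson \cite{Mak} showed that consistency of a unimodal logic can be tested in two finite algebras. By the work of Blok \cite{Blok} and Chagrov (see \cite{WZ}), derivability of a fixed formula from a variable axiom over \textbf{K} is either testable in finitely many finite frames or undecidable, and Takahashi \cite{Tak} recently showed that one can decide which. Those theorems concern Boolean algebras with one operator, and apart from the reflexive point their test frames have no cycles. Here the algebras are not Boolean, the accessibility relations are partitions, and every construction has to respect the projections onto all smaller vocabularies.

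\subsection{State-Spaces}

Theorem \ref{thm:preclude} is the case of unawareness itself. For two or more agents it gives an axiom that an HMS structure satisfies if and only if everyone is aware of everything, although the axiom holds in an RBA with unawareness. So generalized state-spaces, like standard ones, can preclude unawareness that the axioms allow. The proof uses only the existence of countable joins within each domain. It therefore also covers partitional models built from $\sigma$-algebras, or from the regular open algebras of possibility semantics. The axiom is constructed for the purpose, and we do not claim that it is a natural principle of knowledge. Theorem \ref{thm:degree} measures the gap in general: whenever HMS structures fail to distinguish a logic from some other logic, they fail to distinguish it from continuum many.

\section{Partitional Relativized Boolean Algebras}

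\subsection{Preliminaries / Definitions}

In an algebra $\langle RB,\land,\lor,\neg,1\rangle$ write $1_X=X\lor\neg X$ and $0_X=X\land\neg X$, and let $X\leq Y$ mean $X\land Y=X$. The algebra is an RBA if:
\begin{enumerate}[leftmargin=2cm]
\item[\textsc{rb1.}] $\land$ and $\lor$ are associative and commutative, distribute over each other, and obey De Morgan's laws.
\item[\textsc{rb2.}] $X\land X=X\lor X=X\land 1=\neg\neg X=X$.
\item[\textsc{rb3.}] $X\lor 1=1_X$.\footnote{In \cite{Pie} there is also a constant for a least element. No formula needs it, and finitely generated algebras have a least element anyway. The further law $\neg(X\land 1_Y)=\neg X\land 1_Y$, assumed there for $X\geq Y$, follows from the others: $\neg(X\land 1_Y)=\neg X\lor(Y\land\neg 1)=(\neg X\lor Y)\land\neg X=\neg X\lor(\neg X\land Y)=\neg X\land(1\lor Y)$.}
\end{enumerate}
We call $1_X$ the \emph{domain} of $X$, and use the following facts \cite[Lemma 1, Theorem 1]{Pie}. We have $1_{\neg X}=1_X$ and $1_{X\land Y}=1_X\land 1_Y$. For each domain $d$, the set $\pi(d)=\{X\mid 1_X=d\}$ is a Boolean algebra. For $d\leq d'$, the map $X\mapsto X\land d$ is a homomorphism $\pi(d')\to\pi(d)$. Conversely, any commuting system of Boolean algebras over a semilattice with a top element yields an RBA. Thus RBAs are the P\l onka sums of Boolean algebras, also known as involutive bisemilattices \cite{Plo,BGPP}.

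Fix agents $1,\dots,n$. A \emph{partitional RBA} is an RBA with an operator $f_i$ for each agent such that:
\begin{enumerate}[leftmargin=2cm]
\item[\textsc{f1.}] $f_i(1)=1$, \ $f_i(X\land Y)=f_i(X)\land f_i(Y)$, \ and $1_{f_i(X)}=1_X$.
\item[\textsc{f2.}] $f_i(X)\leq X$ \ and \ $f_i(X)\leq f_i(f_i(X))$.
\item[\textsc{f3.}] $\neg f_i(X)\land f_i(1_X)\leq f_i(\neg f_i(X))$.
\end{enumerate}
From now on \emph{algebra}, without qualification, means partitional RBA. An algebra is \emph{locally $\sigma$-complete} if every $\pi(d)$ has countable joins.

Formulae are built from countably many variables by $\phi::=p\mid\top\mid\neg\phi\mid\phi\land\phi\mid K_i\phi$. Besides the usual abbreviations we set
$$A_i\phi=K_i(\phi\lor\neg\phi),\qquad \Diamond_i\phi=A_i\phi\land\neg K_i\neg\phi,$$
and we use the same symbols for the corresponding operations of an algebra. Let $\PP(\phi)$ be the set of variables of $\phi$, and $\LL(Q)$ the set of formulae with variables in $Q$. The \emph{depth} of a formula is the nesting depth of its $K_i$'s. An \emph{assignment} is a homomorphism $h$ from formulae to an algebra, with $h(\top)=1$ and $h(K_i\phi)=f_i(h(\phi))$. A formula without variables has the value $1$ in all algebras or the value $\neg 1$ in all algebras.

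An algebra $\RB$ \emph{validates} $\phi$ if $h(\phi)=1_{h(\phi)}$ for every assignment $h$. Let $\Log(\RB)$ be the set of such formulae. It is closed under substitution. The algebra \emph{realizes} $\chi$ if it does not validate $\neg\chi$, that is, if $h(\chi)\neq 0_{h(\chi)}$ for some $h$. A set of formulae $\Gamma$ \emph{permits} $\chi$ in a class of algebras if some member of the class validates $\Gamma$ and realizes $\chi$. Otherwise $\Gamma$ \emph{precludes} $\chi$ in that class. In the class of all algebras, preclusion means that the validity of $\neg\chi$ has an equational proof from the validity of $\Gamma$.

\subsection{Descriptions}

We need states for an abstract algebra, in the manner of the ultrafilter frames of \cite{Pie} and the canonical model of \cite{HMS08}. Fix $\RB$, an assignment $h$, and a finite set of variables $P$. For $Q\subseteq P$ let $d_Q=\bigwedge_{p\in Q}1_{h(p)}$. A \emph{$Q$-description} is a set
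$$s=\{\phi\in\LL(Q)\mid h(\phi)\land d_Q\in G\},\qquad G\text{ an ultrafilter of }\pi(d_Q).$$
Write $L(s)=Q$, \ $s|Q'=s\cap\LL(Q')$, and $a_i(s)=\{p\mid A_ip\in s\}$. Let $\Pi_i(s)$ be the set of $a_i(s)$-descriptions that include $\{\phi\mid K_i\phi\in s\}$. The next lemma is proved in the appendix.

\begin{lem}\label{lem:desc}
Let $s$ be a description.
\begin{enumerate}[label=(\roman*)]
\item Membership in $s$ respects $\neg$ and $\land$ on $\LL(L(s))$, and $s$ contains $\Log(\RB)\cap\LL(L(s))$. If $Q\subseteq L(s)$, then $s|Q$ is a $Q$-description.
\item $s|a_i(s)\in\Pi_i(s)$, and each $t\in\Pi_i(s)$ contains the same formulae $K_i\phi$ as $s$.
\item $K_i\phi\in s$ iff $\phi\in t$ for all $t\in\Pi_i(s)$.
\end{enumerate}
Moreover, $\Diamond_i$ is self-conjugate on each $\pi(d)$: there, $X\land\Diamond_iY=0_d$ iff $\Diamond_iX\land Y=0_d$.
\end{lem}

The \emph{$m$-type} of $s$, written $s^m$, is the set of its formulae of depth at most $m$. By the lemma, $s^{m+1}$ is determined by $s^0$ and the sets $\{t^m\mid t\in\Pi_i(s)\}$. So the number of $m$-types is finite, with a bound computable from $m$, $n$ and $|P|$. Hence each $m$-type $\sigma$ of a $Q$-description is singled out, among the $m$-types of $Q$-descriptions, by a formula $\theta_\sigma$ of depth at most $m$. Adding tautologies, we take $\PP(\theta_\sigma)=Q$. For $Q\subseteq a_i(s)$ the lemma gives
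\begin{equation}\label{eq:types}
\{(t|Q)^m\mid t\in\Pi_i(s)\}=\{\sigma\mid\Diamond_i\theta_\sigma\in s\},
\end{equation}
where $\sigma$ ranges over the $m$-types of $Q$-descriptions. This set depends only on $s^{m+1}\cap\LL(Q)$.

\subsection{Concrete Algebras}

An \emph{HMS structure} \cite{HMS06,HMS08} consists of a complete lattice of disjoint nonempty spaces, commuting surjective projections $\omega\mapsto\omega_S$ from higher spaces to lower ones, and a possibility correspondence $\Pi_i$ for each agent. For $E\subseteq S$, let $E^\uparrow$ be the set of all states that project into $E$. For $\omega\in S$ it is required that:
\begin{enumerate}[leftmargin=2cm]
\item[\textsc{h1.}] $\Pi_i(\omega)$ is contained in a single space $S^*\preceq S$, and $\omega\in\Pi_i(\omega)^\uparrow$.
\item[\textsc{h2.}] $\Pi_i(\omega')=\Pi_i(\omega)$ for all $\omega'\in\Pi_i(\omega)$.
\item[\textsc{h3.}] $\Pi_i(\omega)^\uparrow\subseteq\Pi_i(\omega_{S'})^\uparrow$ for $S'\preceq S$, and $\Pi_i(\omega_{S'})=\Pi_i(\omega)_{S'}$ for $S'\preceq S^*$.
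\end{enumerate}
An event is a pair $(E,S)$ with $E\subseteq S$. Negation is complement in $S$, conjunction is intersection after pulling back to the join of the two spaces, and $f_i(E,S)=(\{\omega\in S\mid\Pi_i(\omega)\subseteq E\},S)$. The events form an RBA, and \textsc{f1}--\textsc{f3} are among the properties proved in \cite{HMS06}. We identify the structure with this algebra. Each $\pi(d)$ is a powerset. The structure is \emph{finite} if it has finitely many states.

For constructions it is easier to use partitions of a single set, with a language attached to each state as in \cite{HR,Pie}. A \emph{frame} over a finite set of variables $P$ consists of the following.
\begin{itemize}
\item A nonempty set $W$ and languages $L(w)\subseteq P$. We put $W_Q=\{w\mid Q\subseteq L(w)\}$.
\item For each agent, a partition of $W$ into \emph{cells} $C_i(w)$, and sets $a_i(w)\subseteq L(w)$ that are constant on these cells. Agent $i$ is \emph{aware of $Q$} at $w$ if $Q\subseteq a_i(w)$.
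\item For each $Q\subseteq P$, a field $\BB_Q$ of subsets of $W_Q$, such that the \emph{events} $(E,Q)$, $E\in\BB_Q$, are closed under the operations
\begin{gather*}
\neg(E,Q)=(W_Q\setminus E,Q),\qquad (E,Q)\land(E',Q')=(E\cap E',Q\cup Q'),\\
f_i(E,Q)=(\{w\mid Q\subseteq a_i(w),\ C_i(w)\subseteq E\},Q).
\end{gather*}
\end{itemize}
With $1=(W,\emptyset)$ the events form an algebra, and we apply the words ``validates'' and ``realizes'' to the frame itself. We call $Q$ the \emph{vocabulary} of $(E,Q)$, and write $w\in(E,Q)$ for $w\in E$. The event $\Diamond_i(E,Q)$ is the union of the cells of $i$ that meet $E$ and on which $i$ is aware of $Q$. A frame is \emph{complete} if each $\BB_Q$ is closed under arbitrary unions.

The next lemma is a variant of the known translations into lattices of spaces (see \cite{BR}). It is proved in the appendix.

\begin{lem}\label{lem:hms}
For every complete frame there is an HMS structure that validates exactly the same formulae, and that is finite if the frame is.
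\end{lem}

A frame over $P$ is \emph{generated by $V$} if its algebra is generated by events $V(p)$, $p\in P$, where $V(p)$ has vocabulary $\{p\}$. We extend $V$ to $\LL(P)$ as an assignment.

\begin{lem}\label{lem:transfer}
Let a frame be generated by $V$. Suppose that for each state $w$ there are a description $s$ in $\RB$ and a substitution $\tau$ taking $\LL(L(w))$ into $\LL(L(s))$ such that, for all $\phi\in\LL(L(w))$, $w\in V(\phi)$ iff $\tau\phi\in s$. Then the frame validates $\Log(\RB)$.
\end{lem}

\begin{proof}
Every assignment into the frame is $V\circ\mu$ for a substitution $\mu$. Let $\alpha\in\Log(\RB)$, and let $w$ be a state with $\mu\alpha\in\LL(L(w))$. Then $\tau\mu\alpha\in s$ by Lemma \ref{lem:desc}(i), so $w\in V(\mu\alpha)$.
\end{proof}

\section{Tame and Wild Formulae}

A \emph{star} over $P$ is a frame, generated by some $V$, of the following shape. It has a \emph{center} $o$ with $L(o)=P$. Every other state $w$, called a \emph{spoke}, lies in $C_i(o)$ for exactly one agent $i$. It has $L(w)=a_i(o)$, and for all $j\neq i$ it has $C_j(w)=\{w\}$ and $a_j(w)=\emptyset$.

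Spokes of the same agent that agree on the variables agree on all formulae, and keeping just one of them leaves the algebra unchanged. We always do this, so a star over $P$ has at most $1+n2^{|P|}$ states. A \emph{$\chi$-star} is a star over a subset of $\PP(\chi)$ that realizes $\chi$. Up to isomorphism there are finitely many, and they can be listed from $\chi$.

Call $\chi$ \emph{tame} if, for every algebra $\RB$ that realizes $\chi$, some $\chi$-star validates $\Log(\RB)$. Otherwise call $\chi$ \emph{wild}.

\begin{thm}\label{thm:main}
Fix $n\geq 1$ and a formula $\chi$.
\begin{enumerate}
\item Suppose $\chi$ is tame. A set $\Gamma$ permits $\chi$ in the class of all algebras iff it does so in HMS structures, iff it does so in finite HMS structures, iff some $\chi$-star validates $\Gamma$. In particular, it is decidable whether a formula precludes $\chi$.
\item Suppose $\chi$ is wild. Then some formula permits $\chi$ in the class of all algebras but precludes it in locally $\sigma$-complete algebras, and hence in HMS structures. Further, the set of formulae that preclude $\chi$ is
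\begin{enumerate}
\item $\Sigma^0_1$-complete, for the class of all algebras;
\item not recursively enumerable, for the class of finite HMS structures;
\item many-one equivalent to validity in full second-order logic, for the class of HMS structures.
\end{enumerate}
\item If $n=1$, every formula is tame. For every $n$, it is decidable whether a given formula is tame.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of part 1 and of the case $n=1$]
Part 1 follows from the definition of tameness and Lemma \ref{lem:hms}.

Let $n=1$ and let $\RB$ realize $\chi$. For a suitable assignment, some $\PP(\chi)$-description $s$ contains $\chi$. Form a star with center $s$, with awareness $a_1(s)$, and with a spoke for each $t\in\Pi_1(s)$. Let $V(p)$ hold at the states that contain $p$. By Lemma \ref{lem:desc} and induction, each state satisfies exactly the formulae it contains. So this is a $\chi$-star, and it validates $\Log(\RB)$ by Lemma \ref{lem:transfer}.
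\end{proof}

The rest of the theorem is proved in Sections \ref{sec:frame} and \ref{sec:wild}. First we return to the examples, for any $n\geq 2$.

\setcounter{ex}{0}
\begin{ex}[continued]
Let $\chi$ be $\bigwedge_j\neg A_jp$ or $K_i\bigwedge_{j\neq i}\neg A_jp$, and let $\RB$ realize it. The value of $\chi$ depends only on the domain of $h(p)$, so we may take $h(p)=1_{h(p)}$. Let $s$ be a $\{p\}$-description containing $\chi$.

In the first case, $s$ contains no formula $K_j\phi$ in which $p$ occurs. In the second, this holds for $j\neq i$, both of $s$ and of every $t\in\Pi_i(s)$. These descriptions all contain $p$ and the same formulae $K_i\phi$, so $\Pi_i(s)=\{s\}$. Either way, $s$ is the set of formulae true in a one-state star over $\{p\}$, where nobody, or only $i$, is aware of $p$. By Lemma \ref{lem:transfer} this star validates $\Log(\RB)$. So $\chi$ is tame, and a single four-element algebra tests it. \qed
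\end{ex}

\begin{ex}[continued]
Let $\chi$ be $\bigvee_j\neg A_jp$ or $\Diamond_2\neg A_1p$. Take states $w_0,w_1,w_2$ with language $\{p\}$, and let both fields be the powerset. Agent 1 has cells $\{w_0\},\{w_1,w_2\}$, agent 2 has cells $\{w_0,w_1\},\{w_2\}$, and all other cells are singletons. Everyone is aware of $p$ everywhere, except for agent 1 at $w_0$. This frame realizes $\chi$. It validates $A_jp$ for $j\neq 1$, and also
$$\neg A_1p\rightarrow\Diamond_2\Diamond_1K_2A_1p.$$
Suppose a $\chi$-star validates these formulae. Then $w\in\neg A_1X$ for some state $w$ and event $X$, whose vocabulary must be nonempty. So there are $w'\in C_2(w)$ and $w''\in C_1(w')$ with $w''\in K_2A_1X$, and agents 1 and 2 are both aware of this vocabulary at both $w'$ and $w''$. In a star this forces $w'=w''=o$. Then $w\in C_2(w'')$ gives $w\in A_1X$, a contradiction. So $\chi$ is wild. \qed
\end{ex}

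\section{Encoding Relations in Uncertainty about Awareness}
\label{sec:frame}

Throughout this section $n\geq 2$. Fix a formula $\chi$, an algebra $\RB$, and an assignment $h$ with $h(\chi)\neq 0_{h(\chi)}$. Let $P=\PP(\chi)$, and let $s_0$ be a $P$-description containing $\chi$. Fix also $k\geq 1$, and put
$$N=\operatorname{depth}(\chi)+2,\qquad T=2N+3,\qquad B=N+T+k+3.$$

We unravel $s_0$ into a finite tree, and attach to its leaves a graph that encodes an arbitrary structure with $k$ relations. Coding relations by paths is a device of Thomason \cite{Th74,Th75}. We locate the parts of the graph by the order at which mutual knowledge of awareness breaks down, along a chain like that of Rubinstein's e-mail game \cite{Rub}. The main point is Lemma \ref{lem:probe}: whatever events are assigned to the variables, either one of them detects the graph, or together they generate a star that obeys every law of $\RB$.

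\subsection{Tense Algebras}

A \emph{tense algebra} is a Boolean algebra with operators $\dia1,\dots,\dia k$, each of which has a conjugate: a map $g$ such that $\dia bX\land Y=0$ iff $X\land g(Y)=0$. A \emph{$k$-modal formula} is built from variables, Boolean connectives and the $\dia b$, and is valid if it always has the top value.

By J\'onsson and Tarski \cite{JT}, operators with conjugates preserve all existing joins. Also, every nontrivial tense algebra is isomorphic to a field $\M$ of subsets of a nonempty set $U$, closed under images and preimages of relations $R_1,\dots,R_k$, with $\dia bY=\{u\mid uR_bv\text{ for some }v\in Y\}$. If $\M$ is the powerset of $U$, we call it a \emph{Kripke frame}.

Fix such a field $\M$. If it is a Kripke frame, let $\M_b$ be the powerset of $R_b$. Otherwise let $\M_b$ be the field of finite unions of sets $R_b\cap(Y\times Y')$ with $Y,Y'\in\M$. In both cases the two coordinate projections take $\M_b$ into $\M$, and their inverse images take $\M$ into $\M_b$.

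\subsection{The Frame $F[\M]$}

The states of $F[\M]$ are the nodes of a tree, the edges of a graph, and two further states $z$ and $z'$.

\medskip\noindent\emph{The tree.} Each node of height $m\leq N$ is labelled by an $(N-m)$-type. The root $o$ has height $0$ and label $s_0^N$. Nodes of height $N$ are \emph{leaves}. Each node other than the root is an $i$-child of its parent for one agent $i$, called its \emph{last agent}.

Let $x$ have height $m<N$ and label $s^{N-m}$, and let $i$ not be its last agent. If $x\neq o$, then $x$ has one $i$-child for each type in $\{t^{N-m-1}\mid t\in\Pi_i(s)\}$, with that type as its label. By \eqref{eq:types} this does not depend on the choice of $s$. The root has one $i$-child for each type in
$$\{t^{N-1}\mid t\in\Pi_i(s_0),\ t\neq s_0|a_i(s_0)\}.$$
In either case, $x$ and its $i$-children form a cell of agent $i$ with awareness $a_i(s)$, and we put $L(x)=L(s)$. By Lemma \ref{lem:desc}(ii), $a_j(x)=a_j(s)$ then holds for every agent $j$, including the last agent, whose awareness at $x$ is all of $L(x)$.

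\medskip\noindent\emph{The graph.} Its vertices are arranged in layers $0,1,2,\dots$.
\begin{itemize}
\item There is a path $c_0,c_1,\dots,c_T$, with $c_m$ in layer $m$.
\item Each $u\in U$ is a vertex of layer $T+1$, adjacent to $c_T$.
\item For each $b\leq k$ and $\varepsilon=(u,v)\in R_b$ there is a path $u,\varepsilon_1,\varepsilon_2,\varepsilon_3,v$ through three new vertices, in layers $T+2$, $T+3$, $T+2$ respectively. There is also a \emph{tail}: a path of $b+1$ edges that starts at $\varepsilon_1$ and ascends through new vertices, one layer at a time.
\end{itemize}
An edge between layers $m$ and $m+1$ has \emph{level} $m$. Every vertex in a layer $m\geq 1$ lies on an edge of level $m-1$. Let $\iota(m)=1$ for even $m$ and $\iota(m)=2$ for odd $m$. For each vertex in a layer $m\geq1$, the edges at that vertex form a cell of agent $\iota(m)$ with awareness $P$. We identify $u\in U$ with the edge $c_Tu$. Since $T$ is odd, the cell at the vertex $u$ belongs to agent 1.

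\medskip\noindent\emph{The hubs.} Each agent $i$ has a cell $H_i$ with awareness $P$. It consists of $z$ and the leaves whose last agent is not $i$, except that $H_1$ also contains $z'$ and the edge $c_0c_1$. Every cell not yet specified is a singleton with awareness $\emptyset$. Leaves, edges, $z$ and $z'$ have language $P$.

\medskip\noindent\emph{The events.} For nodes $x,y$, write $x\approx_Qy$ if the paths from the root to $x$ and to $y$ have the same sequence of agents, and corresponding labels have the same intersection with $\LL(Q)$. The nodes in $W_Q$ form a union of $\approx_Q$-classes. The edges fall into finitely many \emph{sorts}: the single edges $c_mc_{m+1}$, one copy of $U$, and $b+5$ copies of each $R_b$. Let $\BB_\emptyset=\{\emptyset,W\}$. For $Q\neq\emptyset$, put $E\subseteq W_Q$ in $\BB_Q$ if its nodes form a union of $\approx_Q$-classes, its trace on $U$ is in $\M$, and its trace on each copy of $R_b$ is in $\M_b$.

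\begin{lem}\label{lem:frame}
$F[\M]$ is a frame that realizes $\chi$. It is complete if $\M$ is a Kripke frame, and finite if $U$ is finite.
\end{lem}

\begin{proof}
The last sentence is clear. The events are closed under $\neg$, and under $\land$ because $\approx_{Q'}$ refines $\approx_Q$ when $Q\subseteq Q'$. For closure under $f_i$ it suffices to check closure under $\Diamond_i$, for $Q\neq\emptyset$.

The hubs belong to $\BB_Q$. On the edges, $\Diamond_i$ sends an admissible subset of one sort to a finite union of sets, each of which is a whole sort or is obtained by copying, projecting and taking inverse projections. These are admissible. On the tree, let $x\approx_Qy$ be non-leaves whose last agent is not $i$. Agent $i$ is aware of $Q$ at both or at neither. If at both, then $C_i(x)$ and $C_i(y)$ meet the same $\approx_Q$-classes: this is trivial if $x=y=o$, and otherwise follows from \eqref{eq:types}. Any node equivalent to a member of $C_i(x)$ lies in such a cell $C_i(y)$. Hence the nodes of $\Diamond_i(E,Q)$ form a union of classes.

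Let $V(p)$ be the event with vocabulary $\{p\}$ consisting of the nodes whose label contains $p$. Let $x$ have height $m$ and label $s^{N-m}$, and let $\phi\in\LL(L(s))$ have depth at most $N-m$. We claim that $x\in V(\phi)$ iff $\phi\in s$, by induction on $\phi$. Only $\phi=K_i\psi$ needs comment, and then $x$ is not a leaf.

Suppose $i$ is not the last agent of $x$. If $\psi\notin\LL(a_i(s))$, both sides fail. Otherwise note that the labels of the $i$-children, together with the type of $s|a_i(s)$, are exactly the $(N-m-1)$-types of the members of $\Pi_i(s)$, and that $x$ itself stands for $s|a_i(s)$. So the claim follows from Lemma \ref{lem:desc}(iii) and the hypothesis for $\psi$. If $i$ is the last agent of $x$, apply the case just proved to the parent of $x$ and use Lemma \ref{lem:desc}(ii). In particular $o\in V(\chi)$.
\end{proof}

\subsection{Reading the Graph}

A \emph{$Q$-step of agent $i$} is a move within a cell of $i$ on which $i$ is aware of $Q$.

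\begin{lem}\label{lem:pingpong}
If two distinct agents are aware of $Q$ at a node $x\neq o$, then at most $N$ of their $Q$-steps lead from $x$ to $z$.
\end{lem}

\begin{proof}
Call them $i$ and $j$, where $j$ is not the last agent of $x$. If $x$ is a leaf, then $x,z\in H_j$. Otherwise let the label of $x$ be a type of $s$. Since $x\neq o$, it has a $j$-child $y$ labelled by a type of $s|a_j(s)$. We have $a_j(y)=a_j(x)$, and $a_i(y)$ is $P$ if $y$ is a leaf and $a_i(s)\cap a_j(s)$ if not. So both agents are aware of $Q$ at $y$, and we repeat the argument there.
\end{proof}

For a formula $e$ define the following formulae, whose values depend only on the domain of the value of $e$:
\begin{align*}
Z_0&=\neg A_1e\lor\neg A_2e,\qquad Z_{m+1}=Z_m\lor\Diamond_{\iota(m)}Z_m,\qquad D_m=Z_{m+1}\land\neg Z_m,\\
\Up_b&=D_{T+1}\land\Diamond_{\iota(T+2)}\bigl(D_{T+2}\land\Diamond_{\iota(T+3)}(D_{T+3}\land\cdots\land\Diamond_{\iota(T+b+2)}D_{T+b+2})\bigr),\\
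\Src_b&=\Up_b\land\neg\Up_{b+1},\qquad \Tgt=D_{T+1}\land\neg\Up_1.
\end{align*}
Here $\Up_b$ is nested, and runs through $D_{T+1},\dots,D_{T+b+2}$. Write $D(e)$ for $D_T$, and put
\begin{equation}\label{eq:op}
\dia b_e\phi=D_T\land\Diamond_1\Bigl(\Src_b\land\Diamond_2\bigl(D_{T+2}\land\Diamond_1\Diamond_2(\Tgt\land\Diamond_1(D_T\land\phi))\bigr)\Bigr).
\end{equation}

\begin{lem}\label{lem:read}
Let the value of $e$ in $F[\M]$ have vocabulary $Q$. If $Q=\emptyset$, then $D(e)$ holds nowhere. Otherwise $D(e)$ holds exactly on $U$, and if $\PP(\phi)\subseteq\PP(e)$, then $\dia b_e\phi$ holds exactly at those $u\in U$ that have an $R_b$-successor where $\phi$ holds.
\end{lem}

\begin{proof}
If $Q=\emptyset$, every $Z_m$ is empty. Let $Q\neq\emptyset$. No edge is in $Z_0$, while $z'\in Z_0$, so $H_1\subseteq Z_1$. The only cell containing both an edge and a non-edge is $H_1$. So by induction the edges in $Z_m$ are exactly those of level less than $m$: the passage to $Z_{m+1}$ adds the edges at the vertices of layer $m$.

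A state that is one $Q$-step of agent 1 or 2 away from $Z_m$ lies in $Z_{m+2}$. As $z\in Z_1$, Lemma \ref{lem:pingpong} shows that every node of $W_Q$ other than the root lies in $Z_{2N+1}$. If the root lies in any $Z_m$, then it is in $Z_0$ or is one such step from a child, so it lies in $Z_{2N+3}=Z_T$. Therefore, for $m\geq T$, $D_m$ is exactly the set of edges of level $m$.

It follows that $\Up_b$ holds at the edges of level $T+1$ from which an ascending path reaches an edge of level $T+b+2$. These are the edges $u\varepsilon_1$ whose tail has at least $b+1$ edges. So $\Src_b$ holds at the edges $u\varepsilon_1$ built for $R_b$, and $\Tgt$ at all the edges $\varepsilon_3v$.

Now follow \eqref{eq:op} from $u\in U$. The first step leads to an edge $u\varepsilon_1$ with $\varepsilon=(u,v)\in R_b$. The second leads to $\varepsilon_1\varepsilon_2$ or to the first edge of the tail. From the latter, the next two steps cannot reach $\Tgt$. From the former, they reach exactly one edge in $\Tgt$, namely $\varepsilon_3v$, by way of $\varepsilon_2\varepsilon_3$. The last step leads to $v$.
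\end{proof}

\subsection{Probes}

Let $\Diamond^{\leq0}\phi=\phi$ and $\Diamond^{\leq m+1}\phi=\Diamond^{\leq m}\phi\lor\bigvee_i\Diamond_i\Diamond^{\leq m}\phi$. The \emph{probe} of a formula $\psi$ is
$$\pr(\psi)\;=\;\psi\rightarrow\bigvee_{p\in\PP(\psi)}\reach D(p).$$
It depends on $\chi$ and $k$ through $T$ and $B$, but not on $\RB$ or $\M$.

\begin{lem}\label{lem:probe}
For any formula $\psi$, if $F[\M]$ does not validate $\pr(\psi)$, then some $\psi$-star validates $\Log(\RB)$.
\end{lem}

\begin{proof}
Take an assignment $g$ and a state $w\in g(\psi)$ that lies in none of the events $g(\reach D(p))$, $p\in\PP(\psi)$. A variable whose value has empty vocabulary has the value $1$ or $\neg1$. Replace it by $\top$ or $\neg\top$. This is harmless, because a star that realizes an instance of $\psi$ realizes $\psi$. So assume that $g(p)=(E_p,Q_p)$ with $Q_p\neq\emptyset$ for every $p$ in $P'=\PP(\psi)$. Note that $w\in W_{Q_p}$ for all these $p$. Let $W^*$ consist of the root and its children.

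\medskip\noindent\emph{Step 1: locating $w$.} We may assume that $w\in W^*$, and
\begin{equation}\label{eq:closed}
\text{for each $p\in P'$, at each child of the root at most one agent is aware of $Q_p$.}
\end{equation}
If $P'$ is empty, $\psi$ holds everywhere and we take $w=o$. Otherwise let $Q=Q_p$. By Lemma \ref{lem:read}, $w$ is not within $B$ $Q$-steps of $U$. The states $z,z'$ are within $T+1$ steps of $U$, and every edge is within $\max(T,k+2)$ steps. So $w$ is a node, and is not within $N+2$ steps of $z$.

A leaf is one step from $z$. A non-leaf in $W_Q$ of height at least 2 is one step from its parent, where its own last agent and the parent's last agent are both aware of $Q$. By Lemma \ref{lem:pingpong} it is within $N+1$ steps of $z$. Hence $w\in W^*$. Any two states of $W^*\cap W_Q$ are within two steps of each other, through the root. So if \eqref{eq:closed} failed for $p$, Lemma \ref{lem:pingpong} would put $w$ within $N+2$ steps of $z$.

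\medskip\noindent\emph{Step 2: the star.} Let $P_i=\{p\in P'\mid Q_p\subseteq a_i(s_0)\}$. Make $W^*$ into a star over $P'$ with center $o$, in which the spokes of agent $i$ are the $i$-children and her awareness at the center is $P_i$. Let it be generated by $V^*(p)=(E_p\cap W^*,\{p\})$. For $x\in W^*$ and $\phi$ in the language that the star gives to $x$, we have
\begin{equation}\label{eq:star}
x\in V^*(\phi)\iff x\in g(\phi).
\end{equation}
Indeed, if $\phi$ contains a variable, then by \eqref{eq:closed} an agent is aware of $\PP(\phi)$ at $x$ in the star iff she is aware of the vocabulary of $g(\phi)$ at $x$ in $F[\M]$, and in that case her two cells coincide. So \eqref{eq:star} follows by induction. The language of $w$ in the star is $P'$, so the star realizes $\psi$. It remains to match its states with descriptions in $\RB$.

\medskip\noindent\emph{Step 3: the substitution.} Write $s_i=s_0|a_i(s_0)$. Choose $\vartheta_i\in s_i$, with variables exactly $a_i(s_0)$, such that every $a_i(s_0)$-description containing $\vartheta_i$ has the $(N-1)$-type of $s_i$. If some other member of $\Pi_i(s_0)$ has that type too, strengthen $\vartheta_i$ so that one such member does not contain it. Define $\rho_i:\Pi_i(s_0)\to C_i(o)$ by
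$$\rho_i(t)=\begin{cases}o&\text{if }\vartheta_i\in t,\\ \text{the $i$-child of $o$ labelled }t^{N-1}&\text{otherwise.}\end{cases}$$
By the definition of the root's children and the choice of $\vartheta_i$, this map is well defined and onto. Also $\rho_i(s_i)=o$. Each fiber is defined by a formula, $\vartheta_i$ or $\theta_\sigma\land\neg\vartheta_i$.

For each $p\in P'$ we find a formula $\tau p\in\LL(P)$ whose variables include $Q_p$, which lies in $\LL(a_i(s_0))$ whenever $p\in P_i$, and for which the following hold with $\phi=p$:
\begin{align}
\tau\phi\in s_0&\iff o\in g(\phi)&&\text{for }\phi\in\LL(P'),\label{eq:b1}\\
\tau\phi\in t&\iff\rho_i(t)\in g(\phi)&&\text{for }\phi\in\LL(P_i),\ t\in\Pi_i(s_0).\label{eq:b2}
\end{align}
Let $J=\{i\mid p\in P_i\}$. In what follows, an empty disjunction means a contradiction in the variables concerned.

If $J=\{i\}$, let $\tau p$ be the disjunction of the formulae that define the fibers of $\rho_i$ over $E_p$. Then \eqref{eq:b2} is immediate, and \eqref{eq:b1} is its case $t=s_i$.

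Suppose $|J|\neq1$. For $x\in W^*\cap W_{Q_p}$, let $\sigma(x)$ be the set of formulae of $\LL(Q_p)$ of depth at most $N-1$ in the label of $x$. As $N\geq2$, this type records which agents are aware of $Q_p$ at $x$. That set is $J$ at the root and, by \eqref{eq:closed}, $\{i\}$ at an $i$-child. So $\sigma(x)$ determines the $\approx_{Q_p}$-class of $x$, and hence whether $x\in E_p$. Let $\tau p$ be the disjunction of the $\theta_{\sigma(x)}$ over $x\in E_p\cap W^*$. Then \eqref{eq:b1} holds, and so does \eqref{eq:b2}, because $(t|Q_p)^{N-1}=\sigma(\rho_i(t))$ for $i\in J$.

\medskip\noindent\emph{Step 4: the induction.} We prove \eqref{eq:b1} and \eqref{eq:b2} together for all formulae. The Boolean cases and formulae without variables are immediate. So consider $K_j\phi$, where $\phi$ contains a variable.

For \eqref{eq:b1}: if $\phi\notin\LL(P_j)$, then both sides fail for lack of awareness. Otherwise use Lemma \ref{lem:desc}(iii), the hypothesis \eqref{eq:b2} for $\phi$, and the surjectivity of $\rho_j$.

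For \eqref{eq:b2}: if $j=i$, or if $t=s_i$, then each side is equivalent to the corresponding side of \eqref{eq:b1}. So let $j\neq i$ and $t\neq s_i$, and pick $p\in\PP(\phi)\subseteq P_i$. The root has an $i$-child labelled $t^{N-1}$, so \eqref{eq:closed} gives $Q_p\not\subseteq a_j(t)$. Thus $K_j\tau\phi\notin t$. Now $\rho_i(t)$ is that child, or it is the root and $t^{N-1}=s_i^{N-1}$. In both cases $a_j(\rho_i(t))\cap a_i(s_0)=a_j(t)$. So $j$ is unaware of $Q_p$ at $\rho_i(t)$, and the right side fails too.

By \eqref{eq:star}--\eqref{eq:b2} and the surjectivity of the $\rho_i$, Lemma \ref{lem:transfer} applies to the star.
\end{proof}

\section{Impossibility}
\label{sec:wild}

\subsection{The Reduction}

Let $\gamma$ be a $k$-modal formula with variables $q_1,\dots,q_m$, and let $r$ be a further variable. We take all of these outside $\PP(\chi)$. Let $e=r\land q_1\land\dots\land q_m$, and obtain $\gamma^e$ from $\gamma$ by replacing each $\dia b$ with $\dia b_e$. Put
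$$\alpha_\gamma\;=\;\pr(\chi)\land(D(e)\rightarrow\gamma^e).$$
This formula is computable from $\chi$, $k$ and $\gamma$. An algebra validates it iff it validates both conjuncts, since the variables of either conjunct can all be assigned $1$.

Now let $d$ be a domain of an arbitrary algebra, and give $e$ a value with domain $d$. Let $\M_d$ be the Boolean algebra of the elements of $\pi(d)$ below the value of $D(e)$, with the operators \eqref{eq:op}. Each operator is a composite of self-conjugate maps on $\pi(d)$, namely the $\Diamond_i$ and meets with fixed elements, and it begins and ends with the meet with $D(e)$. The reversed composite is its conjugate. So $\M_d$ is a tense algebra, possibly trivial. If $r$ is assigned $d$ and $q_1,\dots,q_m$ are assigned elements of $\M_d$, then, by induction on $\gamma$, the value of $D(e)\land\gamma^e$ is the value of $\gamma$ in $\M_d$.

\begin{prop}\label{prop:red}
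Let $\chi$ be wild. Then $\alpha_\gamma$ permits $\chi$
\begin{enumerate}[label=(\roman*)]
\item in the class of all algebras iff some nontrivial tense algebra validates $\gamma$;
\item in (finite) HMS structures iff some (finite) Kripke frame validates $\gamma$;
\item in locally $\sigma$-complete algebras only if some nontrivial $\sigma$-complete tense algebra validates $\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
As $\chi$ is wild, $n\geq2$, and there is an algebra $\RB$ that realizes $\chi$ while no $\chi$-star validates $\Log(\RB)$. Carry out Section \ref{sec:frame} with it. Let $\M$ be nontrivial and validate $\gamma$. Then $F[\M]$ realizes $\chi$ by Lemma \ref{lem:frame}, validates $D(e)\rightarrow\gamma^e$ by Lemma \ref{lem:read}, and validates $\pr(\chi)$ by Lemma \ref{lem:probe}. With Lemma \ref{lem:hms}, this gives the ``if'' directions.

Conversely, let some algebra validate $\alpha_\gamma$ and realize $\chi$ under an assignment $g$. The operators $\Diamond_i$ fix the bottom of each domain. So by $\pr(\chi)$ there is a variable $p$ for which $g(D(p))$ is not the bottom of its domain $d=1_{g(p)}$. Then $\M_d$ is nontrivial, and it validates $\gamma$ by the second conjunct. It is $\sigma$-complete if $\pi(d)$ is. In an HMS structure it is a powerset whose operators preserve unions. It is then a Kripke frame, and is finite if the structure is.
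\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Thomason \cite{Th72} found the first consistent tense logic without Kripke frames. With two operators a short example suffices:
$$\gamma_0\;=\;\dia2\neg\bigl(q\leftrightarrow(\neg\dia1\top\lor\dia1\dia1q)\bigr).$$
Take the finite and cofinite subsets of $\NN$, with $\dia1Y=Y+1$ and $R_2=\NN\times\NN$. This tense algebra validates $\gamma_0$, because the only solution of $Y=\{0\}\cup(Y+2)$ is the set of even numbers. But in any $\sigma$-complete tense algebra the element
\begin{equation}\label{eq:fix}
Y=\bigvee_{m\in\NN}\dia1^{2m}\neg\dia1\top
\end{equation}
satisfies $Y=\neg\dia1\top\lor\dia1\dia1Y$, and gives $\gamma_0$ the value $0$.

\begin{proof}[Proof of part 2]
By Proposition \ref{prop:red}(i) and (iii), $\alpha_{\gamma_0}$ is the formula required by the first assertion.

For (a) and (b) we use two results on finite sets of Wang tiles. Whether they tile $\NN\times\NN$ is $\Pi^0_1$-complete \cite{Ber}, and whether they tile the plane periodically is undecidable \cite{GK}. Number the tiles $3,\dots,k$, and write $t_b=\dia b\top$. Let $\gamma$ be the conjunction of:
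\begin{itemize}
\item $\dia1\neg q\leftrightarrow\neg\dia1q$, \ $\dia2\neg q\leftrightarrow\neg\dia2q$, \ and $\dia1\dia2q\leftrightarrow\dia2\dia1q$;
\item the statement that exactly one $t_b$ holds;
\item $\neg(t_b\land\dia1t_{b'})$ if $b'$ may not stand to the right of $b$, and $\neg(t_b\land\dia2t_{b'})$ if $b'$ may not stand above $b$.
\end{itemize}
A tiling gives a Kripke frame for $\gamma$, and a periodic tiling gives a finite one. Conversely, in a nontrivial tense algebra validating $\gamma$, the operators $\dia1$ and $\dia2$ are commuting Boolean endomorphisms. Choose an ultrafilter, and put tile $b$ at $(x,y)$ when $\dia1^x\dia2^yt_b$ belongs to it. This is a tiling. If the algebra is finite, the powers of both endomorphisms are eventually periodic, and so a periodic tiling exists.

Proposition \ref{prop:red} now gives hardness in (a) and undecidability in (b). The set in (a) is recursively enumerable, by the completeness of equational logic. The complement of the set in (b) is recursively enumerable, so that set is not.

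For (c) we use Thomason's theorem \cite{Th75}: second-order validity is many-one reducible to the relation ``every Kripke frame that validates $\delta$ validates $\psi$'' between $1$-modal formulae. Let $\psi$ have variables $q_3,\dots,q_k$, and put
$$\gamma=\delta\land\dia2\neg\psi(\dia3\top,\dots,\dia k\top).$$
The relations $R_3,\dots,R_k$ can encode any valuation, and $R_2$ can be universal. So $\gamma$ has a Kripke frame iff some frame validates $\delta$ but not $\psi$. Proposition \ref{prop:red}(ii) gives the lower bound. For the upper bound, ``is an HMS structure that validates $\alpha$ and realizes $\chi$'' is expressed by a second-order sentence computable from $\alpha$.
\end{proof}

\begin{proof}[Proof of part 3]
It remains to decide tameness for $n\geq2$. Take $k=1$. If $\chi$ is wild, build $F[\M]$ as in Proposition \ref{prop:red}, with $\M$ a one-point Kripke frame. It realizes $\chi$ and validates $\pr(\chi)$. The bound on the number of types yields a bound, computable from $\chi$, on the size of its algebra.

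Conversely, suppose some algebra realizes $\chi$ and validates $\pr(\chi)$. We show that no $\chi$-star validates $\pr(\chi)$, so that $\chi$ is wild. Evaluate $D(p)$ in a star, where the value of $p$ has vocabulary $Q$. If $Q=\emptyset$, every $Z_m$ is empty. Otherwise every spoke in $W_Q$ lies in $Z_0$, so the center lies in $Z_2$ or in no $Z_m$. In both cases $D(p)$ holds nowhere, and $\pr(\chi)$ fails wherever $\chi$ holds.

So $\chi$ is wild iff one of the finitely many algebras within the computed size bound realizes $\chi$ and validates $\pr(\chi)$.
\end{proof}

\subsection{Generalized State-Spaces}

\begin{thm}\label{thm:preclude}
Let $n\geq2$. There is a formula $\alpha$ with the following properties.
\begin{enumerate}
\item A locally $\sigma$-complete algebra, and in particular an HMS structure, validates $\alpha$ iff it validates $A_ip$ for every agent $i$.
\item Some algebra with just two domains validates $\alpha$ and realizes $\bigvee_i\neg A_ip$.
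\end{enumerate}
For $n=1$, no formula or set of formulae has these properties.
\end{thm}

\begin{proof}
The formula $\chi=\bigvee_i\neg A_ip$ is wild by Example 2. Take $\alpha=\alpha_{\gamma_0}$. Let $\M$ be the finite--cofinite algebra above. The frame $F[\M]$ from Proposition \ref{prop:red} has only the vocabularies $\emptyset$ and $\{p\}$, and proves part 2. The ``only if'' of part 1 follows from Proposition \ref{prop:red}(iii) and \eqref{eq:fix}. If every $A_ip$ is valid, then $\chi$ and all the $Z_m$ always take the bottom value of their domain, so $\alpha$ is valid. The last sentence holds because $\chi$ is tame when $n=1$.
\end{proof}

\section{Incompleteness}

Fine \cite{Fine} proposed to measure the inadequacy of a semantics by counting the logics that it cannot tell apart. Blok \cite{Blok} proved that, for normal modal logics and Kripke frames, the count is always $1$ or $2^{\aleph_0}$. His theorem has been extended to wider classes of modal algebras \cite{Lit,HL} and to tense logics \cite{Chen}. The construction of Section \ref{sec:frame} gives the corresponding result for unawareness.

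Call a set of formulae a \emph{logic} if it is the set of formulae valid in some class of algebras. Let $\mathsf C$ be any class of locally $\sigma$-complete algebras that contains the finite HMS structures, for instance the class of all HMS structures. The \emph{degree} of a logic is the number of logics that are validated by exactly the same members of $\mathsf C$.

\begin{thm}\label{thm:degree}
If $n=1$, every logic has degree $1$. If $n\geq2$, every logic has degree $1$ or $2^{\aleph_0}$, and the logic of full awareness, that is, the least logic containing every $A_ip$, has degree $2^{\aleph_0}$.
\end{thm}

\begin{proof}
If $n=1$, Theorem \ref{thm:main} shows that every logic is the logic of its finite HMS structures, which gives the first claim.

Let $n\geq2$, and take a logic of degree greater than $1$. Let $\Lambda$ be the logic of its models in $\mathsf C$. This is the largest logic with these models, so some strictly smaller logic $\Lambda'$ has them too. Choose an algebra $\RB$ that validates $\Lambda'$ and realizes some $\chi$ with $\neg\chi\in\Lambda$. Carry out Section \ref{sec:frame} with $k=3$. A star that validates $\Log(\RB)$ validates $\Lambda'$, and hence, by Lemma \ref{lem:hms}, $\Lambda$. So by Lemma \ref{lem:probe}, every $F[\M]$ validates $\pr(\psi)$ whenever $\neg\psi\in\Lambda$.

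For $I\subseteq\NN$, let $\M_I$ be the finite--cofinite algebra above with a third relation: the permutation that swaps $2m$ with $2m+1$ for each $m\in I$ and fixes all other numbers. Let $\Lambda_I$ be the set of formulae in $\Lambda$ that $F[\M_I]$ validates. It is a logic.

First we show that $\Lambda_I$ has the same models in $\mathsf C$ as $\Lambda$. Let a member of $\mathsf C$ validate $\Lambda_I$, let $\neg\psi\in\Lambda$, and let $g$ be an assignment. Take $q,r\notin\PP(\psi)$ and $e=r\land q$. Every implication with antecedent $\psi$ is in $\Lambda$, so $\Lambda_I$ contains both $\pr(\psi)$ and
$$\psi\rightarrow\neg\reach(D(e)\land\neg\gamma_0^e).$$
Given $p\in\PP(\psi)$, assign $d=1_{g(p)}$ to $r$, and the element \eqref{eq:fix} of $\M_d$ to $q$. Then $D(e)\land\neg\gamma_0^e$ has the value $g(D(p))$. So the displayed formula gives $g(\psi\land\reach D(p))=0_{g(\psi)}$. This holds for every $p\in\PP(\psi)$, so $\pr(\psi)$ gives $g(\psi)=0_{g(\psi)}$. Thus $\neg\psi$ is valid, and the algebra validates $\Lambda$.

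Next we show that the $\Lambda_I$ are distinct. The formula $\nu_m=\dia1^m\neg\dia1\top$ defines $\{m\}$. So $\delta_m=\dia2(\nu_{2m}\land\dia3\nu_{2m+1})$ holds everywhere in $\M_I$ if $m\in I$, and nowhere otherwise. Consider
$$\chi\rightarrow\neg\reach(D(r)\land\delta_m^r),$$
with $r\notin\PP(\chi)$. It belongs to $\Lambda$, and $F[\M_I]$ validates it if $m\notin I$. If $m\in I$, take an assignment and a state of $F[\M_I]$ where $\chi$ holds. By $\pr(\chi)$, some $\reach D(p)$ holds there. Giving $r$ the value of $p$ refutes the formula. So $\Lambda_I$ determines $I$. As there are countably many formulae, the degree is exactly $2^{\aleph_0}$.

Finally, by Theorem \ref{thm:preclude}, the logic of full awareness differs from the least logic containing $\alpha$ but has the same models in $\mathsf C$. So its degree is not $1$.
\end{proof}

\appendix

\section{Other Proofs}

\begin{proof}[Proof of Lemma \ref{lem:desc}]
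Let $Q=L(s)$ and $A=a_i(s)$. The domain of $h(\phi)$ is $d_{\PP(\phi)}$, and $\phi\mapsto h(\phi)\land d_Q$ respects the Boolean operations on $\LL(Q)$. This gives the first claims of (i). For $s|Q'$, take the inverse image of the ultrafilter under the homomorphism $\pi(d_{Q'})\to\pi(d_Q)$. Note also that if $\phi\in s$, $\psi\in\LL(Q)$ and $h(\phi)\leq h(\psi)$, then $\psi\in s$.

By \textsc{f1}, $h(K_i\phi)\leq h(A_i\phi)=\bigwedge_{p\in\PP(\phi)}h(A_ip)$. So $A_i\phi\in s$ iff $\phi\in\LL(A)$, and $K_i\phi\in s$ implies $\phi\in\LL(A)$. By \textsc{f2}, $s|A\in\Pi_i(s)$. Let $t\in\Pi_i(s)$ and $\phi\in\LL(A)$. If $K_i\phi\in s$, then $K_iK_i\phi\in s$ by \textsc{f2}, so $K_i\phi\in t$. If not, then $K_i\neg K_i\phi\in s$ by \textsc{f3}, so $K_i\phi\notin t$. This proves (ii).

One direction of (iii) is the definition of $\Pi_i(s)$. For the other, let $\phi$ belong to every member of this nonempty set. Then $\phi\in\LL(A)$. The set $\{\psi\mid K_i\psi\in s\}$ is closed under conjunction and contains a tautology whose variables are exactly $A$. So the ultrafilter theorem in $\pi(d_A)$ yields $\psi$ with $K_i\psi\in s$, $\PP(\psi)=A$, and $h(\psi)\leq h(\phi)\land d_A\leq h(\phi)$. Since $f_i$ is monotone, $K_i\phi\in s$.

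For the last claim, assign $X,Y\in\pi(d)$ to $p,q$, and suppose $X\land\Diamond_iY\neq0_d$. Some $\{p,q\}$-description $s$ contains $p\land\Diamond_iq$. Since $X$ and $Y$ have the same domain, $a_i(s)=\{p,q\}$. By (iii), some $t\in\Pi_i(s)$ contains $q$. By (ii), $s\in\Pi_i(s)=\Pi_i(t)$. So $\Diamond_ip\land q\in t$, and $\Diamond_iX\land Y\neq0_d$. The converse is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hms}]
Since the frame is complete, each $w\in W_Q$ lies in an atom $[w]_Q$ of $\BB_Q$. Order the spaces
$$S_Q=\{([w]_{Q_0},Q_0,Q)\mid Q_0\subseteq Q,\ w\in W_{Q_0}\},\qquad Q\subseteq P,$$
by inclusion of their indices. For $Q'\subseteq Q$, project $\omega=([w]_{Q_0},Q_0,Q)$ to $([w]_{Q_0\cap Q'},Q_0\cap Q',Q')$. The projections are well defined, commute, and are surjective. With $A=Q_0\cap a_i(w)$ and $Q^*=(Q\setminus Q_0)\cup A$, put
$$\Pi_i(\omega)=\{([v]_A,A,Q^*)\mid v\in C_i(w)\}.$$
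This does not depend on the choice of $w$, because $[w]_{Q_0}$ decides every event $\Diamond_i(E,Q_1)$ with $Q_1\subseteq Q_0$. Conditions \textsc{h1} and \textsc{h2} are immediate. For $Q'\subseteq Q$, the definition shows that $\Pi_i(\omega_{S_{Q'}})$ is the projection of $\Pi_i(\omega)$ to $S_{Q'\cap Q^*}$. This gives \textsc{h3}.

For each $O\subseteq P$, map the events of this structure to events of the frame by
$$\eta_O(E,S_Q)=\bigl(\{w\in W_{Q\cap O}\mid([w]_{Q\cap O},Q\cap O,Q)\in E\},\ Q\cap O\bigr).$$
This map preserves $1$, $\neg$ and $\land$. It preserves $f_i$ because $\Pi_i(\omega)\subseteq S_Q$ exactly when $Q_0\subseteq a_i(w)$. The map $\eta_P$ is onto, so the frame validates whatever the structure does. Also $E=S_Q$ iff every $\eta_O(E,S_Q)$ is the top of its domain, so the structure validates whatever the frame does.
\end{proof}

\end{document}
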